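# Sharp Divergence Rates for the Spectral HUM Reconstruction of Initial Gradients in Caputo Sub-Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Caputo sub-diffusion of order $0<\alpha<1$ in dimension $n$, observed without noise by one zonal or pointwise sensor. The initial gradient is reconstructed by the Hilbert Uniqueness Method, truncated to $M$ eigenmodes. We assume that the eigenvalues seen by the sensor obey a Weyl-type law, as they do for every globally strategic sensor. For $n\ge2$, we prove that the error grows at least exponentially along a subsequence for every sufficiently regular initial state that vanishes near the sensor and has a nonzero output. The growth is at least $e^{(\kappa-o(1))M}$ if $\alpha n<2$, with an explicit $e^\kappa>3+2\sqrt2$, and at least $M^{(\alpha-2/n-o(1))M}$ if $\alpha n>2$. Both rates are exact under a Diophantine condition. For the Laplacian on a convex or $C^1$ domain, they hold in every open subregion. In dimension one, we show that the two test problems of Zguaid, El Alaoui and Torres, discretized in the eigenbasis, diverge exponentially along a subsequence in their own target subregions.

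## 1. Introduction

A distributed parameter system is observable when its measurements determine its initial state. Regional gradient observability asks only for the gradient of that state, and only in a subregion $\omega$. Once uniqueness is known, the unknown is commonly computed by the Hilbert Uniqueness Method (HUM), whose equation is truncated to finitely many basis functions.

For time-fractional diffusion, this program was carried out by Ge, Chen and Kou [5] with the Riemann–Liouville derivative, and by Zguaid, El Alaoui and Torres [15] with the Caputo derivative. The algorithm of [15] stops when the computed output is close to the measured one. Its effectiveness is supported there by two simulations, and the authors ask for a theoretical explanation of the better results they obtained with a zonal sensor. Convergence as the truncation order $M$ increases is not examined.

The truncated HUM equation is a least-squares projection method, and such methods may fail even with exact data. Seidman [12] gave the first example, a rank-one perturbation of a diagonal operator. Spies and Temperini [13] showed that, for specially constructed problems, the divergence can be arbitrarily fast. Abstract convergence criteria are given in [6, 8], and the ill-conditioning of fractional inverse problems is surveyed in [7]. These results do not decide what happens for a given equation, basis and initial state. Ill-conditioning alone does not decide it either: for the backward heat equation, the eigenfunction method converges for all exact data.

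Here we treat the eigenfunction basis and one sensor. We show that the error can be subexponential only if the signal that the same sensor would record for the *wave* equation is real analytic on an explicit interval. For $n\ge2$ this interval is the whole line, so finite speed of propagation excludes every state that vanishes near the sensor and has a nonzero output. We also determine the rate of divergence, which changes from exponential to superexponential at $\alpha n=2$. Under a Diophantine condition, the rates for $n\ge 2$ and $\alpha n\ne2$ depend only on $\alpha$ and $n$. In particular, they are the same for zonal and pointwise sensors. To our knowledge, neither the divergence nor its rates were known.

Two ideas in the proofs are classical. Blaschke products have long been used to estimate finite exponential sums, for instance in parabolic control [4]. Growth bounds for rational functions, and the passage from fast approximation to analyticity, go back to Bernstein and Walsh [14].

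The paper is arranged as follows. Section 2 states the problem. Section 3 estimates finite sums of Mittag-Leffler functions, and Section 4 relates them to the wave equation. The main theorems are proved in Section 5. Section 6 applies them to both types of sensors, Section 7 treats the test problems of [15], and Section 8 concludes.

## 2. Problem Statement and the Truncated Reconstruction Method

Let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain. Let $A=\operatorname{div}(a\nabla)$, where the matrix $a\in C^1(\overline\Omega)$ is symmetric and uniformly positive definite. For $0<\alpha<1$ and $T>0$, consider
$$
{}^C\mathcal D_{0^+}^\alpha u=Au\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0\in H_0^1(\Omega).
$$
The output is $z(t)=Cu(t)=:(\mathcal Ku_0)(t)$. The sensor is either zonal, $Cv=\int_Dfv$ with $f\in L^2(D)$, or pointwise, $Cv=v(b)$ with $b\in\Omega$ and $D=\{b\}$.

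We write $\|\cdot\|$ for the norm of $L^2(0,T)$, $\|\cdot\|_\infty$ for the supremum over $(0,\infty)$, and $\|\cdot\|_\omega$ for the $L^2$ norm over $\omega$. The symbols $\lesssim$, $O$ and $o$ are uniform in the finite sums being estimated.

An eigenvalue of $-A$ is *visible* if $C$ does not vanish on its eigenspace. Let $\lambda_1<\lambda_2<\cdots$ be the visible eigenvalues. In the eigenspace of $\lambda_j$, choose a unit vector $\varphi_j$ orthogonal to the kernel of $C$. Then
$$
z=\sum_j a_je_j,\qquad e_j(t)=E_\alpha(-\lambda_jt^\alpha),\qquad a_j=\langle u_0,\varphi_j\rangle\,C\varphi_j .
$$
We assume throughout that:

- $(\mathcal H_1)$ $\lambda_{\lceil xM\rceil}/\lambda_M\to x^{2/n}$ as $M\to\infty$, for every $x>0$. If $n=1$, moreover, $\sqrt{\lambda_j}/j\to\pi/\ell$ for some $\ell\in(0,\infty)$.
- $(\mathcal H_2)$ $\sum_j|a_j|<\infty$.

For $n\ge2$ we put $\ell=\infty$. Hypothesis $(\mathcal H_1)$ implies $\lambda_M=M^{2/n+o(1)}$. It follows from Weyl's law when the sensor is globally strategic, that is, when all eigenvalues are simple and visible. Hypothesis $(\mathcal H_2)$ always holds for zonal sensors. For pointwise sensors it holds if $u_0\in\mathcal D(A^m)$ with $m$ large.

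Put $V_M=\operatorname{span}(\varphi_1,\dots,\varphi_M)$ and $Y_M=\operatorname{span}(e_1,\dots,e_M)$. The $e_j$ are linearly independent on $(0,T)$, by analyticity and formula (1) below.

**Definition 1.** The *spectral HUM reconstruction* $u^M$ is the minimizer of $\|z-\mathcal Kv\|$ over $v\in V_M$. Its *error in $\omega$* is
$$\mathcal E_M(\omega)=\|\nabla u^M-\nabla u_0\|_\omega .$$

Equivalently, $u^M$ is the least-squares solution of minimal norm in the span of all eigenfunctions with eigenvalue at most $\lambda_M$.

**Remark 2.** For $A=\Delta$, the fields $\nabla\varphi_j/\sqrt{\lambda_j}$ are orthonormal. The HUM equation in this basis asks for $x\in\nabla V_M$ such that
$$
\langle\mathcal K\nabla^*x,\mathcal K\nabla^*\psi\rangle=\langle z,\mathcal K\nabla^*\psi\rangle\qquad\text{for all }\psi\in\nabla V_M .
$$
This is the normal equation of Definition 1, with $u^M=\nabla^*x$. The norms of $x$ and $\nabla u^M$ over $\Omega$ differ at most by a power of $M$. The system printed in [15, Section 7] differs in two respects: it uses a componentwise basis, and it restricts the right-hand side to $\omega$ while leaving the matrix unchanged. Proposition 16 deals with that system.

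Set $u^0=0$, $d^M=u^M-u^{M-1}$ and $y_M=\mathcal Kd^M$. Since $\mathcal Ku^M$ is the orthogonal projection of $z$ onto $Y_M$, we have
$$y_M\in Y_M,\qquad y_M\perp Y_{M-1},\qquad z=\sum_My_M\ \text{ in }L^2(0,T).$$

We use the following known facts.

- The function $x\mapsto E_\alpha(-x)$ is completely monotone on $[0,\infty)$ [10].
- $E_\alpha(w)$ is bounded for $|\arg w|\ge\alpha\pi/2$, and $E_\alpha(-x)\lesssim(1+x)^{-1}$ for $x\geq0$ [9, Theorems 1.5 and 1.6].
- The heat kernel of $A$ is $\lesssim t^{-n/2}e^{-c|x-x'|^2/t}$ for some $c>0$ [3, Chapter 3]. In particular, $|C\varphi_j|\lesssim\lambda_j^{n/4}$.
- For $\operatorname{Re}p>0$ we have [9]
$$
p^{1-\alpha}\int_0^\infty e^{-pt}e_j(t)\,dt=\frac1{\lambda_j+p^\alpha}.\tag{1}
$$

We also recall a standard uniqueness lemma.

**Lemma 3.** *If $w$ is continuous on $[0,\sigma]$ and $\int_0^\sigma e^{-ks}w(s)\,ds=O(e^{-k\sigma})$ as $k\to+\infty$, then $w=0$.*

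*Proof.* The entire function $\int_0^\sigma e^{k(\sigma-s)}w(s)\,ds$ has exponential type and is bounded on both coordinate axes. It is constant by the Phragmén–Lindelöf and Liouville theorems, and it tends to $0$ as $k\to-\infty$. ∎

## 3. Finite Sums of Mittag-Leffler Functions

To $y=\sum_{j\le M}g_je_j$ we attach the rational function
$$R_y(\zeta)=\sum_{j\le M}\frac{g_j}{\lambda_j-\zeta}.$$
Put $\gamma=1/(2-\alpha)$ and $\Sigma=\{\zeta\ne0:|\arg\zeta|<\pi-\alpha\pi/2\}$. The map $\zeta\mapsto\zeta^\gamma$ sends $\Sigma$ onto the right half-plane. For $\lambda\ge0$, let
$$
G(\zeta,\lambda)=\log\left|\frac{\zeta^\gamma+\lambda^\gamma}{\zeta^\gamma-\lambda^\gamma}\right|\quad(\zeta\in\Sigma),\qquad G(\zeta,\lambda)=0\quad(\zeta\notin\Sigma).
$$
This function is nonnegative, continuous where $\zeta\ne\lambda$, and invariant under simultaneous dilation of its arguments.

Fix $\nu\in(\alpha,1)$ and put $\rho=M^\nu$. When $\alpha n<2$ we also take $\nu<2/n$, so that $\rho/\lambda_M\to0$. Define
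$$
B_M(\zeta)=\prod_{j\le M}\frac{(\zeta+\rho)^\gamma-(\lambda_j+\rho)^\gamma}{(\zeta+\rho)^\gamma+(\lambda_j+\rho)^\gamma},\qquad G_M(\zeta)=\sum_{j\le M}G(\zeta+\rho,\lambda_j+\rho).
$$
Thus $|B_M|=e^{-G_M}$ on $\Sigma-\rho$. The shift by $\rho$ compensates for the absence of measurements after time $T$.

**Lemma 4.** *For large $M$, all $y\in Y_M$ and all $|\zeta|\le M^3$,*
$$
|R_y(\zeta)|\le M^{O(1)}e^{G_M(\zeta)}\|y\|,\qquad \|y\|_\infty\le e^{O(M\log M)}\|y\|.
$$

*Proof.* Suppose first that $\zeta\notin\Sigma-\rho$. Then $w=-\zeta$ lies in $\rho+S$, where $S$ is the closed sector $|\arg w|\le\alpha\pi/2$. Hence $|w|\ge\rho$. With $\theta=\alpha\pi/2-|\arg w|$, we also have
$$|w|\sin\theta=\operatorname{dist}(w,\partial S)\ge\rho\sin(\alpha\pi/2).$$
Therefore $p=w^{1/\alpha}$ satisfies
$$
\operatorname{Re}p=|w|^{1/\alpha}\sin(\theta/\alpha)\ge|w|^{1/\alpha}\sin\theta\ge\rho^{1/\alpha}\sin(\alpha\pi/2).
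$$
Splitting the integral in (1) at $T$, we obtain $|R_y(\zeta)|\le|\zeta|^{1/\alpha}X$, where
$$
X=\|y\|+\varepsilon_M\|y\|_\infty,\qquad\varepsilon_M=\exp\big(-T\sin(\alpha\pi/2)M^{\nu/\alpha}\big).
$$

Fix an integer $m\ge1/(\alpha\gamma)$. The function $R_yB_M\,(1+(\zeta+\rho)^\gamma)^{-m}$ is holomorphic in $\Sigma-\rho$, continuous up to the boundary, and tends to zero at infinity. On the boundary its modulus is at most $(2\rho)^{1/\alpha}X$. The maximum principle now gives
$$
|R_y(\zeta)|\le M^{O(1)}e^{G_M(\zeta)}X\qquad\text{for all }|\zeta|\le M^3.\tag{2}
$$

Let $\Gamma$ be the boundary of the half-disc $\{\operatorname{Re}\zeta>0,\ |\zeta|<2\lambda_M\}$. On $\Gamma$ we have $|\zeta-\lambda_j|\ge\lambda_1$ for $j\leq M$, so each factor of $B_M$ has modulus at least $M^{-O(1)}$. From (2) and
$$
y(t)=-\frac1{2\pi i}\int_\Gamma E_\alpha(-\zeta t^\alpha)R_y(\zeta)\,d\zeta
$$
we get $\|y\|_\infty\le e^{O(M\log M)}X$. Since $\nu/\alpha>1$, this yields $\varepsilon_M\|y\|_\infty\le X/2$ for large $M$. Thus $X\le2\|y\|$, and both assertions follow. ∎

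**Lemma 5.** *The distance $\delta_M$ from $e_M$ to $Y_{M-1}$ in $L^2(0,T)$ satisfies*
$$
\delta_M\lesssim\exp\Big(-\sum_{j<M}G(\lambda_M,\lambda_j)\Big),\qquad\delta_M\le\frac{\sqrt T\,(T^\alpha\lambda_M)^{M-1}}{\Gamma(\alpha(M-1)+1)}.
$$

*Proof.* Put $P(\zeta)=\prod_{j<M}(\zeta^\gamma-\lambda_j^\gamma)/(\zeta^\gamma+\lambda_j^\gamma)$ and consider
$$
\frac1{2\pi i}\int_{\partial\Sigma}E_\alpha(-\zeta t^\alpha)\,\frac{P(\lambda_M)}{P(\zeta)}\,\frac{2\lambda_M^\gamma}{\zeta^\gamma+\lambda_M^\gamma}\,\frac{d\zeta}{\zeta-\lambda_M}.
$$
The integrand is $O(|\zeta|^{-1-\gamma})$ at infinity in $\overline\Sigma$. By the residue theorem, the integral belongs to $e_M+Y_{M-1}$. Since $|P|=1$ on $\partial\Sigma$, the substitution $\zeta=\lambda_M\xi$ shows that it is $O(|P(\lambda_M)|)$, uniformly in $t$. This is the first bound.

Next, multiply the divided difference of $\lambda\mapsto E_\alpha(-\lambda t^\alpha)$ at $\lambda_1,\dots,\lambda_M$ by $\prod_{j<M}(\lambda_M-\lambda_j)\le\lambda_M^{M-1}$. The result also belongs to $e_M+Y_{M-1}$. By complete monotonicity, each derivative in $\lambda$ has its largest modulus at $\lambda=0$. The divided difference is therefore at most $t^{\alpha(M-1)}/\Gamma(\alpha(M-1)+1)$ in modulus, which gives the second bound. ∎

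The limiting form of $G_M$ is the potential
$$U(\xi)=\int_0^1G(\xi,x^{2/n})\,dx .$$
In the variable $\xi^\gamma$, it is a difference of two logarithmic potentials with densities in some $L^p$, $p>1$. Hence $U$ is continuous on $\mathbb C$. It vanishes outside $\Sigma$ and at infinity, and it is harmonic and nonconstant in $\Sigma\setminus(0,1]$. Its maximum is therefore attained only on $(0,1]$, and equals
$$
\kappa=\max_{0<x\le1}\int_0^1\log\left|\frac{x^\beta+\tau^\beta}{x^\beta-\tau^\beta}\right|d\tau,\qquad\beta=\frac2{n(2-\alpha)}.\tag{3}
$$
The integrand decreases strictly with $\beta$. For $\beta=1$ and $x=1/\sqrt2$, the integral is $\log(3+2\sqrt2)$. Thus $e^\kappa>3+2\sqrt2$ whenever $n\ge2$.

If $\alpha n<2$, then $(\mathcal H_1)$ and the continuity of $G$ give
$$
M^{-1}G_M(\lambda_M\xi)\longrightarrow U(\xi)\quad\text{uniformly on compact subsets of }\mathbb C\setminus[0,1].\tag{4}
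$$

We can now show that each correction of the fitted output requires a much larger correction of the state.

**Proposition 6.** *Let $d\in V_M$ be such that $y=\mathcal Kd$ is orthogonal to $Y_{M-1}$. For large $M$:*

1. *$\|d\|_\Omega\ge e^{cM}\|y\|$, for a constant $c>0$;*
2. *$\|d\|_\Omega\ge e^{\kappa M-o(M)}\|y\|$ if $\alpha n<2$;*
3. *$\|d\|_\Omega\ge M^{(\alpha-2/n-o(1))M}\|y\|$ if $\alpha n>2$.*

*Proof.* Assume $y=\sum g_je_j\neq0$. We have $|g_j|\le M^{O(1)}\|d\|_\Omega$, and orthogonality gives $\|y\|=|g_M|\delta_M$. By $(\mathcal H_1)$, the numbers $G(\lambda_M,\lambda_j)$ with $M/2\le j<M$ are bounded below by a positive constant. Statements 1 and 3 thus follow from Lemma 5 and Stirling's formula.

Let $\alpha n<2$. By Lemma 4, there is a fixed $q$ such that
$$h(\xi)=\frac{(R_yB_M)(\lambda_M\xi)}{M^q\|y\|}$$
is holomorphic and bounded by $1$ in the half-disc $H=\{\operatorname{Re}\xi>0,\ |\xi|<2\}$. Moreover,
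$$
|h(1)|=\frac{\gamma}{2(\lambda_M+\rho)M^q\,\delta_M}\exp\Big(-\sum_{j<M}G(\lambda_M+\rho,\lambda_j+\rho)\Big).
$$
The quotient $((1+r)^\gamma-(t+r)^\gamma)/(1-t)$ extends to a positive continuous function of $(t,r)\in[0,1]^2$. Hence $G(1+r,t+r)-G(1,t)\to0$ as $r\to0$, uniformly in $0\le t<1$. Taking $r=\rho/\lambda_M$ and $t=\lambda_j/\lambda_M$, we deduce from Lemma 5 that $|h(1)|\ge e^{-o(M)}$.

Given $\varepsilon>0$, choose a closed disc $Q\subset H\setminus\mathbb R$ on which $U\ge\kappa-\varepsilon$. The two-constants theorem [11, Section 4.3] gives $|h(1)|\le(\max_Q|h|)^\theta$, where $\theta>0$ is the harmonic measure of $\partial Q$ at $1$ in $H\setminus Q$. So $|h(\xi)|\ge e^{-o(M)}$ at some $\xi\in Q$. At that point, by (4),
$$
M^{O(1)}\|d\|_\Omega\ge|R_y(\lambda_M\xi)|\ge e^{(\kappa-\varepsilon)M-o(M)}\|y\|.
$$
Since $\varepsilon$ is arbitrary, statement 2 follows. ∎

## 4. The Wave Trace of a Sensor

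**Definition 7.** The *wave trace* of $u_0$ is
$$W(s)=\sum_ja_j\cos(s\sqrt{\lambda_j}).$$
For $y=\sum_{j\le M}g_je_j$, we likewise put $W_y(s)=\sum_{j\le M}g_j\cos(s\sqrt{\lambda_j})$.

Thus $W$ is the output of the sensor for the equation $w_{ss}=Aw$ with initial data $(u_0,0)$. It is even, bounded and continuous.

We call a pair of positive numbers $(\tau,\eta)$ *admissible* if there is $L$ such that
$$
|W_y(s)|\le\|y\|\exp\big(M(\tau+\eta|\operatorname{Re}s|+L|\operatorname{Im}s|)\big)\tag{5}
$$
for all large $M$, all $y\in Y_M$ and all $s\in\mathbb C$.

**Lemma 8.**

1. *For each $\tau>0$, some pair $(\tau,\eta)$ is admissible. If $n\ge2$, every pair is admissible.*
2. *If $n=1$ and $0<\sigma<\ell$, some admissible pair satisfies $\tau+\eta\sigma<\kappa$.*

*Proof.* For any rectangle $\Pi$ containing $[-\sqrt{\lambda_M},\sqrt{\lambda_M}]$ in its interior,
$$
W_y(s)=-\frac1{2\pi i}\int_{\partial\Pi}e^{iks}\,kR_y(k^2)\,dk.\tag{6}
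$$

For statement 1, let $\Pi$ be the square centered at $0$ with half-side $\sqrt{Z(\lambda_M+\rho)}$. If the constant $Z$ is large enough, each term of $G_M(k^2)$ is at most $\tau/2$ on $\partial\Pi$. The half-side is $O(M)$ when $n=1$ and $o(M)$ when $n\ge2$. Lemma 4 and (6) give the assertion.

For statement 2, let $n=1$. For $k$ near the positive real axis,
$$
U(k^2)=F(k)-\int_0^1\log|k-t|\,dt,\qquad F(k)=\int_0^1\log\left|\frac{(k^\beta+t^\beta)(k-t)}{k^\beta-t^\beta}\right|dt .
$$
The function $F$ is harmonic there and satisfies $F(\bar k)=F(k)$. On $(0,1)$, the derivative of $U(x^2)$ is $F'(x)+\log((1-x)/x)$, which tends to $-\infty$ as $x\to1$. Also $U(0)=0$. The positive points where $U(x^2)=\kappa$ therefore lie in the interior of a compact interval $I\subset(0,1)$.

Uniformly for $x\in I$, as $h\downarrow0$,
$$
U((x\pm ih)^2)-U(x^2)=O(h^2)-\frac12\int_0^1\log\Big(1+\frac{h^2}{(x-t)^2}\Big)dt=-\pi h+o(h).
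$$
On $[-2,2]\setminus(\pm I)$, the function $U(x^2)$ is bounded away from $\kappa$. Consequently, given a small $\varepsilon>0$, every sufficiently small $h$ satisfies
$$
U(k^2)\le\kappa-(\pi-\varepsilon)h\quad\text{on the boundary of }\Pi_h=\{|\operatorname{Re}k|\le2,\ |\operatorname{Im}k|\le h\}.
$$
Take $\Pi=\sqrt{\lambda_M}\,\Pi_h$ in (6). By Lemma 4, (4) and $(\mathcal H_1)$, the pair
$$\tau=\kappa-(\pi-2\varepsilon)h,\qquad\eta=(\pi+\varepsilon)h/\ell$$
is admissible. It satisfies $\tau+\eta\sigma<\kappa$ when $\varepsilon$ is small. ∎

The next result turns fast approximation of the output into analyticity of the wave trace.

**Proposition 9.** *Suppose that $\|y_M\|\le e^{-cM}$ for all large $M$. If $\sigma>0$ and some admissible pair satisfies $\tau+\eta\sigma<c$, then $W$ is real analytic on $(-\sigma,\sigma)$.*

*Proof.* By (5), for all $M$ and $|\operatorname{Im}s|\le1$,
$$
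|W_{y_M}(s)|\lesssim\exp\big(M(\tau-c+\eta|\operatorname{Re}s|+L|\operatorname{Im}s|)\big).\tag{7}
$$
Hence $\widetilde W=\sum_MW_{y_M}$ is holomorphic near $[-\sigma,\sigma]$. It remains to identify $\widetilde W$ with $W$.

For large real $k$, put
$$N=\lfloor(k-1)/\eta\rfloor,\qquad z_N=\mathcal Ku^N,\qquad W_N=W_{z_N},\qquad p=k^{2/\alpha}.$$
By (1) and $(\mathcal H_2)$,
$$
\int_0^\infty e^{-ks}(W-W_N)\,ds=kp^{1-\alpha}\int_0^\infty e^{-pt}(z-z_N)\,dt.\tag{8}
$$
We have $\|z-z_N\|\lesssim e^{-cN}$, and Lemma 4 gives $\|z-z_N\|_\infty\le e^{O(N\log N)}$. Split the right side of (8) at $T$. Since $c/\eta>\sigma$ and $p\ge k^2$, it is $O(e^{-k\sigma})$.

For $M\le N$ we have $k-\eta M\ge1$, and for $M>N$ we have $k-\eta M<1$. Integrating (7) therefore yields
$$
\int_\sigma^\infty e^{-ks}|W_N|\,ds+\int_0^\sigma e^{-ks}|\widetilde W-W_N|\,ds\lesssim e^{-k\sigma}\sum_{M\ge1}e^{M(\tau-c+\eta\sigma)}\lesssim e^{-k\sigma}.
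$$
Since $W$ is bounded, these estimates combine to give
$$\int_0^\sigma e^{-ks}(W-\widetilde W)\,ds=O(e^{-k\sigma}).$$
By Lemma 3, $W=\widetilde W$ on $[0,\sigma]$. Both functions are even, so they agree on $[-\sigma,\sigma]$. ∎

## 5. Divergence of the Regional Gradient Reconstruction

We first check that the large corrections of Proposition 6 cannot avoid the target subregion.

**Definition 10.** A nonempty open set $\omega\subset\Omega$ is *representative* if
$$\|d\|_\Omega\le e^{o(M)}\|\nabla d\|_\omega$$
for all $d\in V_M$ with $\mathcal Kd\perp Y_{M-1}$.

**Lemma 11.** *The set $\omega$ is representative in each of the following cases.*

1. *$\omega=\Omega$.*
2. *$n\ge2$, $A=\Delta$, $\Omega$ is convex or of class $C^1$, and $\omega$ is any nonempty open subset.*
3. *$\Omega=(0,1)$, $A=\partial_x^2$, and $\omega$ is an interval such that, for some $0<\sigma<\ell$ and all $v\in\bigcup_MV_M$,*
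$$
\sup_\Omega|v'|\lesssim\sup_\omega|v'|+\sup_{|s|\le\sigma}\big(|W_{\mathcal Kv}'(s)|+|W_{\mathcal Kv}''(s)|\big).\tag{9}
$$

*Proof.* Case 1 is Poincaré's inequality.

In case 2, choose a small ball $B\Subset\omega$ whose fourfold dilate lies in $\Omega$. The spectral inequality [2, Theorem 3 and Remark 6] provides $N$ such that $\|v\|_\Omega\le Ne^{N\sqrt\lambda}\|v\|_B$ for every sum $v$ of Dirichlet eigenfunctions with eigenvalues at most $\lambda$. If $0\le\chi\in C_c^\infty(\omega)$ equals $1$ on $B$, then
$$
\|\Delta d\|_B^2\le-\int\nabla d\cdot\nabla(\chi\Delta d)\lesssim\sqrt{\lambda_M}\,\|\nabla d\|_\omega\|\Delta d\|_\Omega .
$$
Applying the spectral inequality to $\Delta d$, we obtain $\|\Delta d\|_\Omega\le e^{O(\sqrt{\lambda_M})}\|\nabla d\|_\omega$. This suffices, because $\sqrt{\lambda_M}=o(M)$.

In case 3, take $v=d$ in (9). By Lemma 8(2) and Cauchy's estimates, the last term is at most $e^{(\kappa-c)M}\|\mathcal Kd\|$ for some $c>0$ and large $M$. By Proposition 6(2), this is $o(1)\|d\|_\Omega\le o(1)\sup_\Omega|d'|$. Hence $\sup_\Omega|d'|\lesssim\sup_\omega|d'|$. Bernstein's inequality $\sup|d''|\le\sqrt{\lambda_M}\sup|d'|$ then gives $\|d\|_\Omega\lesssim\lambda_M^{1/4}\|d'\|_\omega$. ∎

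We can now prove the main result.

**Theorem 12.** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and let $\omega$ be representative. Suppose that $W$ is not real analytic on $(-\ell,\ell)$.*

1. *In all cases,*
$$\limsup_{M\to\infty}\frac{\log\mathcal E_M(\omega)}M>0 .$$
2. *Let $\alpha n<2$. If $n=1$, suppose also that $W$ is not analytic at $0$. Then, with $\kappa$ given by (3),*
$$\limsup_{M\to\infty}\frac{\log\mathcal E_M(\omega)}M\ge\kappa .$$
3. *If $\alpha n>2$, then*
$$\limsup_{M\to\infty}\frac{\log\mathcal E_M(\omega)}{M\log M}\ge\alpha-\frac2n .$$

*Proof.* Since $\omega$ is representative,
$$
\|d^M\|_\Omega\le e^{o(M)}\big(\mathcal E_M(\omega)+\mathcal E_{M-1}(\omega)\big).\tag{10}
$$
Suppose that one of the three conclusions fails. Then (10) and the corresponding part of Proposition 6 give $\|y_M\|\le e^{-cM}$ for some $c>0$ and all large $M$. By Lemma 8(1) and Proposition 9, $W$ is analytic near $0$, and on all of $\mathbb R$ if $n\ge2$. This is a contradiction, except in statement 1 with $n=1$.

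In that remaining case $\mathcal E_M(\omega)\le e^{o(M)}$. Then (10) and Proposition 6(2) show that, for every $c<\kappa$, we have $\|y_M\|\le e^{-cM}$ for large $M$. Lemma 8(2) and Proposition 9 make $W$ analytic on $(-\sigma,\sigma)$ for every $\sigma<\ell$, again a contradiction. ∎

For the matching upper bounds we need a Diophantine hypothesis:

- $(\mathcal H_3)$ There are $c_0,q>0$ such that, for large $j$,
$$\lambda_j=c_0j^{2/n}\big(1+O(j^{-1/q})\big),\qquad\lambda_{j+1}-\lambda_j\ge j^{-q},\qquad|C\varphi_j|\ge j^{-q}.$$

It holds for the Laplacian on almost every box, with a sensor at almost every point, or with $f=1$ on almost every sub-box. Indeed, the first condition is elementary lattice point counting. The gaps are integer linear forms in the inverse squares of the sides, times $\pi^2$, and $C\varphi_j$ is a product of sines up to polynomial factors. The other two conditions thus follow from the Borel–Cantelli lemma.

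**Theorem 13.** *Under $(\mathcal H_3)$, every $v\in V_M$ satisfies*
$$
\|\nabla v\|_\Omega\le\|\mathcal Kv\|\cdot\begin{cases}e^{\kappa M+o(M)},&\alpha n<2,\\ M^{(\alpha-2/n+o(1))M},&\alpha n>2.\end{cases}
$$
*Consequently, equality then holds in statements 2 and 3 of Theorem 12.*

*Proof.* Write $y=\mathcal Kv=\sum g_je_j$. By $(\mathcal H_3)$, $\|\nabla v\|_\Omega\le M^{O(1)}\max_j|g_j|$. Letting $\zeta\to\lambda_j$ in Lemma 4, we get
$$
|g_j|\le M^{O(1)}\|y\|\exp\sum_{i\le M,\ i\ne j}G(\lambda_j+\rho,\lambda_i+\rho).\tag{11}
$$
By the mean value theorem,
$$
G(\lambda_j+\rho,\lambda_i+\rho)\le\log\frac{2(\lambda_M+\rho)}{\gamma|\lambda_i-\lambda_j|}.\tag{12}
$$

For some $\delta\in(0,1)$, we have $\lambda_i/\lambda_M=(i/M)^{2/n}+O(M^{-\delta})$ uniformly in $i\le M$. Hence $|\lambda_i-\lambda_j|/\lambda_M\gtrsim(|i-j|/M)^2$ when $|i-j|\ge M^{1-\delta/3}$. For the other indices $i\ne j$, this ratio is at least $M^{-O(1)}$. Thus, for fixed $0<\varepsilon\le1$,
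$$
\sum_{i\le M,\ 0<|i-j|\le\varepsilon M}\log\frac{\lambda_M}{|\lambda_i-\lambda_j|}\le O\big(\varepsilon\log(e/\varepsilon)\big)M+o(M).\tag{13}
$$

Let $\alpha n<2$. By (12) and (13), the indices with $|i-j|\le\varepsilon M$ contribute at most $O(\varepsilon\log(e/\varepsilon))M+o(M)$ to the sum in (11). Since $G$ is nonnegative and uniformly continuous away from the diagonal, the others contribute at most
$$MU((j/M)^{2/n})+o(M)\le\kappa M+o(M).$$
Letting $\varepsilon\to0$ proves the first bound.

If $\alpha n>2$, then $\rho\ge\lambda_M$ for large $M$. Taking $\varepsilon=1$, we find that the sum in (11) is at most $(\nu-2/n)M\log M+O(M)$. As $\nu\in(\alpha,1)$ is arbitrary, the second bound follows.

The last assertion is a consequence of $\|\mathcal Ku^M\|\le\|z\|$. ∎

The residual test used in [15] does not detect this divergence.

**Corollary 14.** *Under the hypotheses of Theorem 12, let $M(\varepsilon)$ be the first index with $\|z-\mathcal Ku^M\|\le\varepsilon$. Then*
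$$\limsup_{\varepsilon\downarrow0}\mathcal E_{M(\varepsilon)}(\omega)=\infty .$$

*Proof.* The residuals decrease to zero. If the residual does not decrease strictly at step $M$, then $y_M=0$ and $u^M=u^{M-1}$. Since the errors are unbounded, they are unbounded along the steps of strict decrease, and no residual is zero. Each such step $M$ equals $M(\varepsilon)$ for $\varepsilon=\|z-\mathcal Ku^M\|$. ∎

## 6. Applications

The condition on the wave trace is automatic when the initial state is located away from the sensor.

**Corollary 15.** *Let $n\ge2$, assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and let $\omega$ be representative. If $u_0$ vanishes near $\overline D$ and $z\ne0$, then the conclusions of Theorem 12 and Corollary 14 hold.*

*Proof.* The Gaussian bound gives $|\sum_ja_je^{-\lambda_jt}|=|Ce^{tA}u_0|\lesssim e^{-c/t}$ for some $c>0$. Hence, for some $\sigma>0$,
$$
\int_0^\infty e^{-ks}W(s)\,ds=k\int_0^\infty e^{-k^2t}\,Ce^{tA}u_0\,dt=O(e^{-k\sigma}).
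$$
By Lemma 3, $W$ vanishes on $[0,\sigma]$. Since some $a_j$ is nonzero, $W$ is not identically zero, so it is not analytic on $\mathbb R$. ∎

### 6.1. Zonal Sensors

For a globally strategic zonal sensor, $(\mathcal H_1)$ and $(\mathcal H_2)$ hold, and $u_0\ne0$ implies $z\neq0$. For $n\ge2$, Corollary 15 therefore applies to every nonzero $u_0\in H_0^1(\Omega)$ that vanishes near $\overline D$.

We now turn to the system of [15] whose right-hand side is restricted to $\omega$. Since $\sqrt\lambda\,E_\alpha(-\lambda t^\alpha)\lesssim t^{-\alpha/2}$, the operator $\mathcal K^*$ is bounded from $L^2(0,T)$ to $H_0^1(\Omega)$. Thus $\mathcal K\nabla^*=(\nabla\mathcal K^*)^*$ is bounded on $L^2(\Omega)^n$.

**Proposition 16.** *Let $A=\Delta$, and let the sensor be zonal with $\overline D\subset\Omega$. Suppose that $\Omega'=\Omega\setminus\overline D$ is connected and meets both the open set $\omega$ and $\Omega\setminus\overline\omega$. Let $u_0$ vanish near $\overline D$, with $z\ne0$. Let $(\psi_i)$ be any orthonormal basis of $L^2(\Omega)^n$, and let $x^M\in\operatorname{span}(\psi_1,\dots,\psi_M)$ solve*
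$$
\langle\mathcal K\nabla^*x^M,\mathcal K\nabla^*\psi_i\rangle=\langle\mathbf 1_\omega\nabla\mathcal K^*z,\psi_i\rangle,\qquad i\le M .
$$
*Then $\|\mathcal K\nabla^*x^M\|\to\infty$, and hence $\|x^M\|_\Omega\to\infty$.*

*Proof.* Otherwise, a subsequence of $\mathcal K\nabla^*x^M$ has a weak limit $y$, and passing to the limit gives
$$\nabla\mathcal K^*y=\mathbf 1_\omega\nabla\mathcal K^*z .$$

Extend $f$ by zero outside $D$. By complete monotonicity, $\mathcal K^*y=\int_0^\infty e^{\tau\Delta}f\,d\mu(\tau)$ for a finite signed measure $\mu$. The function $e^{\tau\Delta}f$, extended by zero for $\tau<0$, solves the heat equation in $\Omega'\times\mathbb R$ and is uniformly bounded in $L^2$. The classical interior estimates make it analytic in the space variable, uniformly in $\tau$. Thus $\mathcal K^*y$ is real analytic in $\Omega'$, and so is $\mathcal K^*z$.

Now $\nabla\mathcal K^*y$ vanishes on $\Omega'\setminus\overline\omega$, hence on $\Omega'$. Therefore $\nabla\mathcal K^*z$ vanishes on $\Omega'\cap\omega$, hence on $\Omega'$. The boundary condition gives $\mathcal K^*z=0$ on $\Omega'$. It follows that $\|z\|^2=\langle\mathcal K^*z,u_0\rangle=0$, a contradiction. ∎

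### 6.2. Pointwise Sensors

Take $A=\Delta$ on the unit square, as in [15, Section 6], and let both coordinates of $b$ be irrational. The visible eigenvalues are $\pi^2$ times the sums of two positive squares. By Landau's theorem [1], the number of such sums below $X$ is asymptotic to a constant times $X/\sqrt{\log X}$. Hence $(\mathcal H_1)$ holds, despite the unbounded multiplicities. For every $u_0\in C_c^\infty(\Omega\setminus\{b\})$ with $z\ne0$, and every nonempty open $\omega$, Corollary 15 gives
$$\mathcal E_M(\omega)\ge(3+2\sqrt2)^M\qquad\text{for infinitely many }M.$$

In dimension one the sensor may lie inside the support of the state. From now on $\Omega=(0,1)$ and $A=\partial_x^2$, and states are extended to odd $2$-periodic functions. Hypothesis $(\mathcal H_2)$ holds for all $u_0\in H_0^1(0,1)$. For a sensor at $b$, d'Alembert's formula gives
$$
u_0(x)-u_0(x-2b)=2W(x-b),\qquad v'(x)-v'(x-2b)=2W_{\mathcal Kv}'(x-b)\quad(v\in V_M).\tag{14}
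$$

**Proposition 17.** *Let $b$ be irrational, and let $u_0\in H_0^1(0,1)$ be nonzero and vanish on some open interval. Then $\limsup_MM^{-1}\log\mathcal E_M(\omega)>0$ for every nonempty open interval $\omega\subset(0,1)$.*

*Proof.* Here $\ell=1$. Consider the rotation by $2b$ on $\mathbb R/2\mathbb Z$. Its forward and backward orbits are dense.

Suppose that $W$ is analytic on $(-1,1)$. By (14), for $x\ne b+1$, the function $u_0$ is analytic at $x$ if and only if it is analytic at $x-2b$. An orbit contains $b+1$ at most once. So every point is linked, in at least one direction, to the interval where $u_0$ vanishes. Then $u_0$ is analytic everywhere, hence zero, a contradiction.

It remains to verify (9). Choose $N$ such that any $N$ consecutive points of an orbit meet $\omega$. Then choose $\sigma<1$ such that any $2N+1$ consecutive points meet the arc $J=\{|x-b-1|<1-\sigma\}$ at most once. For each $x$, one of the two chains
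$$x,\ x-2b,\ \dots,\ x-2(N-1)b\qquad\text{and}\qquad x+2b,\ \dots,\ x+2Nb$$
avoids $J$. Summing (14) along that chain, we get
$$|v'(x)|\le\sup_\omega|v'|+2N\sup_{|s|\le\sigma}|W_{\mathcal Kv}'(s)|.$$
Lemma 11 and Theorem 12 complete the proof. ∎

## 7. The Two Test Problems

We apply Definition 1 to the data of [15, Section 7]. The conclusions concern the limit $M\to\infty$ in the eigenbasis, so they do not contradict the finite computations reported there.

### 7.1. Example with a Pointwise Sensor

**Proposition 18.** *Let $\alpha=0.84$, $T=1$, $b=0.2$, $\omega=(0,0.25)$ and $u_0(x)=\frac14\sin^2(2\pi x)$ on $(0,1)$. Then*
$$\limsup_{M\to\infty}M^{-1}\log\mathcal E_M(\omega)>0 .$$

*Proof.* The mode $\sin(k\pi x)$ is visible exactly when $5\nmid k$, so $\ell=0.8$. The odd extension of $u_0$ is analytic at $0.4$ and is not $C^2$ at $0$. By (14), $W$ is not analytic at $s=0.2<\ell$.

We check (9) with $\sigma=0.7$. At most two applications of (14) move any $x\in[0,0.9]$ into $[-0.2,0.2]$. Since $v'$ is even, this bounds $v'$ on $[-0.9,0.9]$ by the right side of (9), up to a constant. For $x\in[0.9,1]$, use the identity $\sum_{i=0}^4v'(x-0.4i)=0$, which holds because no frequency of $v$ is divisible by $5$. Theorem 12(1) now applies. ∎

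### 7.2. Example with a Zonal Sensor

**Proposition 19.** *Let $\alpha=1/2$, $T=2$, $D=[0.9,1]$, $f=1$, $\omega=(0.35,0.65)$ and $u_0(x)=x^2(1-x)^2$ on $(0,1)$. Then*
$$
\limsup_{M\to\infty}\frac{\log\mathcal E_M(\omega)}M=\max_{0<x\le1}\int_0^1\log\left|\frac{x^{4/3}+\tau^{4/3}}{x^{4/3}-\tau^{4/3}}\right|d\tau\approx1.52 .
$$

*Proof.* We have $C\sin(k\pi x)=(-1)^k(\cos(k\pi/10)-1)/(k\pi)$. Thus the visible modes are those with $20\nmid k$, we have $\ell=0.95$, and $(\mathcal H_3)$ holds. By d'Alembert's formula and oddness about $x=1$,
$$
-2W_{\mathcal Kv}'(s)=v(0.9+s)-2v(1+s)+v(1.1+s).\tag{15}
$$
The same identity relates $W$ to $u_0$. In that case the first and last terms are analytic near $s=0$, while $u_0(1+s)=-s|s|(1-|s|)^2$ is not. So $W$ is not analytic at $0$.

Differentiating (15), we see that the second differences of $v'$ with step $0.1$, centered in $[0.1,0.9]$, are bounded by $2\sup_{|s|\le0.9}|W_{\mathcal Kv}''|$. Every progression $(x+0.1\mathbb Z)\cap[0,1]$ has at most eleven points, two consecutive ones of which lie in $\omega$. This proves (9) with $\sigma=0.9$. Theorems 12(2) and 13 give the result, with $\beta=4/3$ in (3). ∎

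## 8. Conclusion

For one sensor and the eigenfunction basis, observability does not make the truncated HUM equation convergent, even with exact measurements. Under $(\mathcal H_1)$ and $(\mathcal H_2)$, convergence in a representative subregion forces the wave trace to be analytic on $(-\ell,\ell)$. When $n\ge2$, this fails for every state that vanishes near the sensor and has a nonzero output. If also $(\mathcal H_3)$ holds and $\alpha n\ne2$, each such state attains, along a subsequence, the worst-case rate of amplification of the truncated system. On this scale a zonal sensor has no advantage over a pointwise one. A convergence theorem for these states must therefore use a different discretization or an additional regularization.

Our results do not cover several sensors, or general trial spaces supported in $\omega$. At $\alpha n=2$ we have proved exponential divergence but have not determined the rate. Whether the upper limits in Theorem 12 are limits also remains open.
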